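# Independence of linear forms of a skew-normal variable: a proof by two covariances

Claude

*Autonomous unpublished manuscript*

**Summary**

Azzalini & Capitanio (1999) gave necessary and sufficient conditions for the independence of linear forms of a multivariate skew-normal variable. We give a short proof which starts from the definition of the distribution. The conditions are sufficient because the skewing factor then concerns only one of several independent normal blocks. They are necessary because they can be read off from two covariances, that of two linear forms and that of their squares. No distribution of a linear transform, generating function or functional equation is used. The proof needs no rank assumption, and it applies unchanged to a wider class of skewing factors.

## 1 Introduction

Much of multivariate analysis rests on the fact that, for normal variables, independence can be decided by inspecting covariances. When a wider parametric class is adopted, it is natural to ask what takes the place of this criterion.

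For the skew-normal class of Azzalini & Dalla Valle (1996), the answer is Proposition 6 of Azzalini & Capitanio (1999), henceforth AC; we follow the numbering of the full-length version. Blocks of linear forms are independent exactly when they are orthogonal with respect to the scale matrix and at most one of them is skewed. This is the main conclusion of their study of linear transforms, and it supports their treatment of quadratic forms and of graphical models.

The original proof first derives the distribution of marginals, of non-singular transforms and of blocks of a transform (their Propositions 2, 3 and 5). It then compares the joint density with the product of the marginal ones. For necessity one must decide when a function of the form

$$\exp(y_1^\top K y_2)\,\Phi(a^\top y_1+b^\top y_2)$$

is a product $f_1(y_1)f_2(y_2)$. AC appeal to the fact that $\Phi$ does not factorize; a complete argument must also exclude compensation between the two factors. One can work with the moment generating function instead, but this must first be computed, and it leads to an equation of the same form. Generating functions are the tool of Gupta & Huang (2002) and Huang & Chen (2006) for related questions on linear and quadratic forms. A general account of the distribution is given by Azzalini & Capitanio (2014, chapter 5).

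The argument below avoids the factorization problem, and its ingredients are known. Even functions of a skew-normal variable are distributed as in the normal case: see Azzalini & Capitanio (2003, Proposition 2) and, for quadratic forms, Loperfido (2001). The mean is given by Azzalini & Dalla Valle (1996), and covariances of quadratic forms by Genton, He & Liu (2001). Our contribution is the observation that these facts settle the independence problem at once; we have not seen them used in this way. The little we need of them is proved here.

Section 2 sets up the notation and proves one lemma. Subsection 3.1 contains the result and its proof. The rest of Section 3, on which that proof does not depend, recovers the other results of AC on linear and quadratic forms. Section 4 gives two extensions.

## 2 The multivariate skew-normal distribution

Let $\Omega$ be a positive definite $k\times k$ matrix and let $\alpha\in\mathbb R^k$. We write $Z\sim \mathrm{SN}_k(\Omega,\alpha)$ if $Z$ has density

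$$2\,\phi_k(z;\Omega)\,\Phi(\alpha^\top z),\qquad z\in\mathbb R^k, \tag{1}$$

where $\phi_k(\cdot\,;\Omega)$ is the $N_k(0,\Omega)$ density and $\Phi$ is the $N(0,1)$ distribution function. AC take $\Omega$ to be a correlation matrix, but we do not need this restriction.

Throughout, $X\sim N_k(0,\Omega)$ and $W=\alpha^\top X$. Definition (1) says that

$$\mathbb E\{g(Z)\}=\mathbb E\{2\,\Phi(W)\,g(X)\} \tag{2}$$

whenever $g(X)$ is integrable. In particular, all moments of $Z$ are finite.

**Lemma 1.**

(i) *If $g$ is even and $g(X)$ is integrable, then $\mathbb E\{g(Z)\}=\mathbb E\{g(X)\}$.*

(ii) *$\mathbb E\{Z\}=c\,\Omega\alpha$ for some $c>0$.*

*Proof.* (i) Replace $X$ by $-X$ on the right of (2), average the two expressions, and use $\Phi(W)+\Phi(-W)=1$.

(ii) If $\alpha=0$, both sides vanish. Otherwise, normal regression gives $\mathbb E\{X\mid W\}=W\,\Omega\alpha/\operatorname{var}\{W\}$. By (2), the claim holds with

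$$c=\frac{\mathbb E\{2\Phi(W)\,W\}}{\operatorname{var}\{W\}}=\frac{\mathbb E\{(2\Phi(W)-1)\,W\}}{\operatorname{var}\{W\}},$$

which is positive because $2\Phi(w)-1$ has the sign of $w$. ∎

We also use a standard identity for jointly normal scalars $S,T$ with zero means (Isserlis, 1918):

$$\operatorname{cov}\{S^2,T^2\}=2\,(\operatorname{cov}\{S,T\})^2. \tag{3}$$

To check it, write $T=bS+R$ with $R$ centred and independent of $S$. Both sides then equal $2b^2(\operatorname{var}\{S\})^2$.

## 3 Linear and quadratic forms

### 3.1 Independence of linear forms

The following statement is Proposition 6 of AC, without their assumption that $A^\top\Omega A$ is a positive definite correlation matrix, where $A=(A_1,\dots,A_h)$.

**Proposition 2.** *Let $Z\sim\mathrm{SN}_k(\Omega,\alpha)$, and let $A_1,\dots,A_h$ be any matrices with $k$ rows. The variables $Y_i=A_i^\top Z$ $(i=1,\dots,h)$ are mutually independent if and only if both of the following hold:*

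(a) *$A_i^\top\Omega A_j=0$ for $i\ne j$;*

(b) *$A_i^\top\Omega\alpha\neq0$ for at most one $i$.*

*Proof.* For sufficiency, number the blocks so that $A_i^\top\Omega\alpha=0$ for $i\ge2$. The $h$ jointly normal vectors

$$(W,\;A_1^\top X),\quad A_2^\top X,\quad\dots,\quad A_h^\top X$$

are then uncorrelated, hence independent. By (2), for Borel sets $E_1,\dots,E_h$,

$$\mathbb P\{Y_1\in E_1,\dots,Y_h\in E_h\}=\mathbb E\{2\Phi(W)\,1_{E_1}(A_1^\top X)\}\;\prod_{i\ge2}\mathbb P\{A_i^\top X\in E_i\}.$$

The first factor is $\mathbb P\{Y_1\in E_1\}$, again by (2). So the joint distribution is a product of probability measures.

For necessity, take a column $u$ of $A_i$ and a column $v$ of $A_j$, where $i\ne j$, and put $U=u^\top Z$, $V=v^\top Z$. The quantities $U^2$, $V^2$, $U^2V^2$ and $UV$ are even functions of $Z$, so Lemma 1 and (3) give

$$\operatorname{cov}\{U^2,V^2\}=2\,(u^\top\Omega v)^2, \tag{4}$$

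$$\operatorname{cov}\{U,V\}=u^\top\Omega v-c^2\,(u^\top\Omega\alpha)(v^\top\Omega\alpha). \tag{5}$$

Under independence, both covariances vanish. By (4), $u^\top\Omega v=0$ for all such $u,v$, which is (a). By (5), $(u^\top\Omega\alpha)(v^\top\Omega\alpha)=0$ for all such $u,v$, which is (b). ∎

Thus the squares, which are unaffected by skewness, determine (a), and the means then determine (b). Since necessity used nothing else, we obtain a close analogue of the normal criterion.

**Corollary 3.** *The $Y_i$ are mutually independent if and only if*

$$\operatorname{cov}\{U,V\}=\operatorname{cov}\{U^2,V^2\}=0$$

*whenever $U$ and $V$ are components of different blocks. In particular, pairwise independence of the blocks implies their mutual independence.*

Neither covariance can be omitted. Take $Z\sim\mathrm{SN}_2(I_2,\alpha)$ with $\alpha=(1,1)^\top$. For the two components of $Z$, (4) is zero while (5) is not. Next take $v=\alpha$ and $u=\alpha+t\,(1,-1)^\top$, and write $\Sigma=\operatorname{var}\{Z\}=I_2-c^2\alpha\alpha^\top$. Replacing $v$ by $v=\alpha-t\,(1,-1)^\top$ gives

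$$u^\top\Sigma v=\alpha^\top\Sigma\alpha-2t^2,$$

which vanishes for a suitable $t$. For this pair (5) is zero, so $u^\top v=4c^2$ and (4) is not zero.

### 3.2 Distribution of linear transforms

The distribution of a linear transform was not needed above. For completeness we derive it from (2), by the usual regression argument.

**Proposition 4.** *Let $Z\sim\mathrm{SN}_k(\Omega,\alpha)$, and let $A$ be a $k\times m$ matrix of rank $m$. Put*

$$\Omega_A=A^\top\Omega A,\qquad b=\Omega_A^{-1}A^\top\Omega\alpha,\qquad \tau^2=\alpha^\top\Omega\alpha-b^\top\Omega_A b.$$

*Then $A^\top Z\sim\mathrm{SN}_m\big(\Omega_A,\;(1+\tau^2)^{-1/2}\,b\big)$.*

*Proof.* Let $T=A^\top X$. Regression gives $W=b^\top T+R$, with $R\sim N(0,\tau^2)$ independent of $T$. If $N\sim N(0,1)$ is independent of $X$, then

$$\mathbb E\{\Phi(W)\mid T\}=\mathbb P\{N-R\le b^\top T\mid T\}=\Phi\big((1+\tau^2)^{-1/2}\,b^\top T\big).$$

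Now apply (2) to functions of $A^\top Z$, conditioning on $T$ on the right-hand side. ∎

This is Proposition 5 of AC. Their Propositions 2 and 3 are the cases in which $A$ selects coordinates or is non-singular. For their canonical form, Proposition 4, suppose $\alpha\ne0$ and put $\alpha_*=(\alpha^\top\Omega\alpha)^{1/2}$. Choose a square $A$ with $A^\top\Omega A=I_k$ and first column $\alpha/\alpha_*$. Then $b=(\alpha_*,0,\dots,0)^\top$ and $\tau=0$.

### 3.3 Quadratic forms

Here the simplification is due to Azzalini & Capitanio (2003), and we only record it. Apply Lemma 1(i) to indicator functions. For any symmetric matrices $B_1,\dots,B_h$, it shows that the forms $Z^\top B_iZ$ have the same joint distribution as the forms $X^\top B_iX$. The classical normal results (Rao, 1973, section 3b.4) therefore hold for $Z$:

- If $B$ is positive semi-definite of rank $p$ and $B\Omega B=B$, then $Z^\top BZ\sim\chi^2_p$.
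- If $B_i\Omega B_j=0$ for $i\ne j$, then the forms $Z^\top B_iZ$ are independent.
- If $\Omega=I_k$, $\sum B_i=I_k$ and $B_i$ has rank $p_i$, then the forms are independent $\chi^2_{p_i}$ variables if and only if $\sum p_i=k$.

These statements contain Propositions 7, 9 and 10 and Corollary 8 of AC, with no condition on $\alpha$.

## 4 Some extensions

### 4.1 Location and scale parameters

Consider $\xi+\omega Z$, where $\xi\in\mathbb R^k$ and $\omega$ is diagonal with positive diagonal entries. A shift does not affect independence, so we may apply Proposition 2 to the matrices $\omega A_i$. Hence the variables $A_i^\top(\xi+\omega Z)$ are independent if and only if $A_i^\top\omega\Omega\omega A_j=0$ for $i\ne j$ and $A_i^\top\omega\Omega\alpha\ne0$ for at most one $i$.

### 4.2 Other skewing factors

The analytic form of $\Phi$ played no part in subsection 3.1. The same proof therefore covers the densities with normal base introduced in Section 8 of AC.

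**Proposition 5.** *Let $G$ be a distribution function with $G(w)+G(-w)=1$ for all $w$. Proposition 2 and Corollary 3 hold when $Z$ has density $2\,\phi_k(z;\Omega)\,G(\alpha^\top z)$.*

*Proof.* Identity (2) and Lemma 1(i) hold with $G$ in place of $\Phi$. The function $(2G(w)-1)\,w$ is non-negative, and it is positive for large $|w|$, so Lemma 1(ii) holds too. No other property of $\Phi$ was used. ∎

## 5 Further work

Two neighbouring cases are not covered. If the skewing factor is proportional to $\Phi(\alpha_0+\alpha^\top z)$ with $\alpha_0\neq0$, as happens after conditioning, the proof of sufficiency carries over, but Lemma 1(i) fails in general. If the normal base is replaced by another elliptical density, Lemma 1(i) survives, but uncorrelated blocks of the base need not be independent. It would be useful to know how far a criterion based on a few moments extends in these directions.
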